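# Upcrossing Inequalities of Bishop Type for Radon Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a Radon measure on $\mathbb R^d$, let $f\in L^1(\mu)$, and let $N(x)$ count the crossings of $[a,b]$ by the averages of $f$ over balls centered at $x$. Along dyadic radii we prove $(b-a)\int N\,d\mu\le C_d\|f\|_1$ for every measure and every norm. Over all radii we prove $(b-a)\int\min(N,k)\,d\mu\le C(\log k)^5\|f\|_1$, provided that the norm is polyhedral or the measure is doubling. A factor $\log k$ is unavoidable, even on the line. For arbitrary measures in the Euclidean plane the second inequality fails. Under the same hypotheses it passes to the expected values of Mycielski's nearest neighbor interpolants. It also holds for ergodic averages of $\mathbb Z^d$-actions, if the action preserves the measure, or is nonsingular and the norm is polyhedral.

*Mathematical Reviews subject classification:* Primary 28A15; Secondary 37A30, 42B25.
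*Key words:* upcrossings, differentiation of measures, nearest neighbors.

## 1 Introduction

Fix a norm $|\cdot|$ on $\mathbb R^d$, with closed balls $B(x,r)$, and a Radon measure $\mu$. For $f\in L^1(\mu)$ and $x$ in the support of $\mu$, put
$$A_rf(x)=\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu .$$

When $\mu$ is a probability measure, Mycielski [10] estimates $f(x)$ from independent samples $x_0,\dots,x_{n-1}$. His interpolant $f_n(x)$ is the value of $f$ at the first sample point nearest to $x$. He proved that it converges in probability. Almost sure convergence in measure was established for Lebesgue measure on the cube by Fremlin [3], and for the natural self-similar measures under the open set condition by Bass [1].

Mycielski also asked about the speed of convergence. No rate can serve for all $f$, since a set may look random down to an arbitrarily small scale. One can instead bound the number of oscillations that precede convergence. The model is Doob's upcrossing inequality for martingales, which Bishop [2] carried over to ergodic theory.

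**Theorem 1.1** (Bishop). *Let $T$ preserve a probability measure $m$, and let $f\in L^1(m)$. The number $N$ of upcrossings of $[a,b]$ by the averages $n^{-1}\sum_{i<n}f\circ T^i$ satisfies $(b-a)\int N\,dm\le\int(f-a)^+dm$.*

Thus the measure of $\{N\ge k\}$ decays like $1/k$. As Kalikow and Weiss [8] observe, Bishop's proof depends both on the order of the line and on the averages being one-sided. They obtained exponential bounds for nonnegative functions under $\mathbb Z^d$-actions, with constants depending on the interval. In terms of $\|f\|_1/(b-a)$ alone, the best higher-dimensional bound known to me is
$$m\{N\ge k\}\le \frac{C}{\sqrt k}\,\frac{\|f\|_1}{b-a}. \tag{1}$$
It comes from the jump inequalities of Jones, Rosenblatt and Wierdl [7]. Zorin-Kranich [11] proves such inequalities on Ahlfors regular spaces whose balls have small boundaries. Jump and variational inequalities cannot improve the exponent in (1), because a random walk makes about $(b-a)^{-2}$ jumps of size $b-a$ before leaving a unit interval. For nonsingular $\mathbb Z^d$-actions, convergence along balls is due to Hochman [5].

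The purpose of this paper is to reach Bishop's exponent in every dimension, and to do so for measures with no regularity. Theorem 3.4 gives an inequality of Bishop's form along dyadic radii, for every norm and measure. Over all radii it replaces $k^{-1/2}$ in (1) by $k^{-1}(\log k)^5$, for every measure if the norm is polyhedral, and for every norm if the measure is doubling. The latter case includes the measures of [1].

The proof builds a function, essentially the indicator of a set, by adding balls on which the average is high and subtracting balls on which it is low. A new ball is useful only if earlier boundaries do not cut it, so the main work is to show that few balls are cut. Counting crossings by nested Vitali selections comes from [8]. Hochman's study of mass near spheres [5], by induction on dimension, is the precursor of Lemmas 3.1 and 3.2.

We first give the definitions and two examples which limit what can be true.

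## 2 Foundations

The letters $c,C$ denote positive constants that depend only on $d$, unless we say otherwise. We write $\|\nu\|$ for the total variation of a measure and $\mu(x)$ for $\mu(\{x\})$. The *scale* of a ball of radius $r$ is $\lfloor\log_2r\rfloor$.

**Definition 2.1.** *Let $a<b$. The crossing number of a real function on an ordered set is the supremum of the $k$ for which there are $2k$ increasing arguments where its values are alternately $<a$ and $>b$, beginning with either. We write $N(x)$ for the crossing number of $r\mapsto A_rf(x)$, $r>0$, and $N^{\rm dy}(x)$ for that of $j\mapsto A_{2^j}f(x)$, $j\in\mathbb Z$.*

This number bounds both upcrossings and downcrossings. Since $A_rf(x)$ is right continuous in $r$, any dense set of radii suffices to compute $N$.

**Definition 2.2.** *A norm is polyhedral if its unit ball is a polytope. A measure is doubling, with constant $D$, if $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $r>0$ and all $x$ in its support.*

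**Example 2.3.** On the line there are $\mu$, $f$ and arbitrarily large $k$ such that, for $[a,b]=[-\frac12,\frac12]$,
$$\int\min(N,k)\,d\mu\ge c\,(\log k)\,\|f\|_1>0. \tag{2}$$

For dyadic intervals of integers define words by $W(\{i\})=i$ and
$$W(I)=W(I_0)W(I_1)W(I_1)W(I_0),$$
where $I_0,I_1$ are the left and right halves of $I$. The word $W=W([0,2^m))$ has length $4^m$. Let $g_i(t)$ count the letter $i$ among its first $t$ letters. If $I$ has length $2^j$, then all occurrences of its letters lie in $2^{m-j}$ disjoint copies of $W(I)$. For $i\in I_0$ and $i'\in I_1$, the difference $g_{i'}-g_i$ takes the value $-2^{j-1}$ and then $2^{j-1}$ during each copy.

Choose $0<s_1<\dots<s_{4^m}<1/2$. If the $t$th letter of $W$ is $i$, let $\nu$ have mass $1$ at $i+s_t$ and mass $-1$ at $i+1-s_t$. Let $\mu$ have unit masses at $1,\dots,2^m-1$, and positive masses of total less than $1$ at the atoms of $\nu$. Put $f=d\nu/d\mu$, so that $\|f\|_1=2\cdot4^m$.

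If $i\in I_0$ and $i'\in I_1$ have opposite parity, write $i=x-u-1$ and $i'=x+u$ with integers $x,u$. Then
$$\nu(B(x,u+s_t))=g_{i'}(t)-g_i(t),\qquad \mu(B(x,u+s_t))<2u+2\le2^j .$$
So this pair contributes $2^{m-j}$ crossings at $x$, at radii in $(u,u+\frac12)$. For each $j=1,\dots,m$ there are at least $2^{m-j}4^{j-1}/2$ such pairs. Hence $\int N\,d\mu\ge m4^m/8$. The support of $\mu$ has fewer than $k=4^{m+1}$ points, so $N\le k$, and (2) follows.

**Example 2.4.** In the Euclidean plane, $\mu\{N\ge k\}$ does not tend to zero uniformly, even over probability measures and indicator functions.

Let $d_s(i)$ be the decimal digits of $i\in[0,10^{2m})$. Choose angles $\alpha_i\in[0,1]$ ordered like the numbers $\sum_s(-10)^sd_s(i)$. For $l>i$, we then have $\alpha_l<\alpha_i$ exactly when the highest position at which their digits differ is odd. Let $\mu$ be uniform on the points
$$p_i=\varepsilon^{2i}(\cos\alpha_i,\sin\alpha_i),\qquad q_i=\varepsilon^{2i+1}(-\sin\alpha_i,\cos\alpha_i),$$
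and let $f$ be the indicator of the set of all $q_i$.

Take $\varepsilon$ small and expand $|p_i-z|^2$. As $r$ increases to $|p_i|$, the ball $B(p_i,r)$ acquires, in order of index, the $p_l$ with $l>i$ and the $q_l$ with $l>i$ and $\alpha_l<\alpha_i$. Stop at the last index that agrees with $i$ above position $s$. If $d_s(i)\le4$, at least $5/6$ of the indices passed have their highest difference from $i$ at position $s$. The average of $f$ is then at most $1/7$ for even $s$, and at least $5/11$ for odd $s$.

Thus each $j$ with $d_{2j}(i),d_{2j+1}(i)\le4$ gives a crossing of $[1/5,2/5]$ at $p_i$. For any $k$, we get $\mu\{N\ge k\}\ge1/4$ once $m$ is large.

### 2.1 Nearest Neighbors and Ball Averages

For a probability measure $\mu$, let $T_nf(x)$ be the expectation of $f_n(x)$ over the sample. The beta mixture used below is familiar in nearest neighbor theory; compare [4, §2.4].

**Lemma 2.5.** *For $x$ in the support of $\mu$, the crossing number of $(T_nf(x))_{n\ge2}$ is at most $N(x)$.*

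**Proof.** Let $X$ have law $\mu$, and let $\varrho$ be the quantile function of $|X-x|$. Put
$$g(u)=\mathbb E\big[f(X)\,\big|\,|X-x|=\varrho(u)\big],\qquad G(u)=\frac1u\int_0^ug.$$
The distances to $x$ determine the index of the nearest neighbor. Therefore
$$T_nf(x)=\int_0^1g(u)\,n(1-u)^{n-1}du=\int_0^1G(u)\,n(n-1)u(1-u)^{n-2}du .$$

Put $\gamma=(G-b)^+-(a-G)^+$, so that $a\le G-\gamma\le b$. The integral $\int\gamma(u)u(1-u)^{n-2}du$ is positive when $T_nf(x)>b$ and negative when $T_nf(x)<a$. By Descartes' rule of signs for integrals [9], it has no more sign changes in $n$ than $\gamma$ has in $u$. So it suffices to bound the crossing number of $G$.

The continuous function $G$ equals $A_rf(x)$ at $u=\mu(B(x,r))$. On each gap in the closure of these values of $u$, the function $g$ is constant. Hence $G$ is monotone there, and is constant if the gap begins at $0$. An alternating sequence for $G$ can therefore be moved out of the gaps, and then approximated by one for $A_rf(x)$. □

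### 2.2 Covering Facts

We recall the classical argument of Besicovitch. Partition the unit sphere into at most $C$ *cells* of diameter at most $1/2$. If $|u|\ge|v|>0$ and the directions of $u,v$ lie in one cell, the triangle inequality gives
$$|u-v|\le|u|-|v|/2. \tag{3}$$

Given finitely many balls, go through them by decreasing radius, keeping a ball when its center is not yet covered. The resulting *Besicovitch subfamily* covers all the centers, and none of its members contains the center of another. By (3) its multiplicity is at most $C$. Consequently, for finitely supported measures $\alpha,\beta$,
$$\alpha\{x:\beta(B(x,r))\ge t\,\alpha(B(x,r))\text{ for some }r\}\le C\|\beta\|/t. \tag{4}$$

For the maximum norm we call balls *cubes*. In this norm,
$$|u-v|\le\max(|u|,|v|)\quad\text{if $u,v$ lie in one closed orthant.} \tag{5}$$
A *signed coordinate* is one of the $2d$ functions $\phi(v)=\pm v_i$. It has two associated cones,
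$$\Gamma_\phi=\{v:\phi(v)=|v|\},\qquad\widetilde\Gamma_\phi=\{v:\phi(v)\ge|v|/4\}.$$

## 3 Crossings of Ball Averages

We need three geometric lemmas. All their measures are finitely supported, and all centers have positive mass.

The first holds for every norm. A *marked ball* is a ball $B=B(x,r)$ together with a finite set $R\subset[r/2,r]$. Its *weight* is $\mu(x)$. A ball $B(z,\rho)$ *touches* it if $\rho\le2r$ and $\big||z-x|-t\big|\le\rho$ for some $t\in R$.

**Lemma 3.1.** *Consider finitely many marked balls, each with at most $M\ge1$ marks, and at most $q$ of them with any given center and scale. Let $\pi$ be a measure on balls, and let $\kappa>0$. The marked balls $B$ for which $\pi\{Q:Q\text{ touches }B\}>\kappa\mu(B)$ have total weight at most*
$$Cq\log^2(2M)\,\|\pi\|/\kappa .$$

**Proof.** Divide the touching relation into at most $C$ kinds. In the first, $\rho>r/20$. In each of the others, $\rho\le r/20$ and the direction of $x-z$ lies in a given cell. After dividing $\kappa$ by $C$, it suffices to treat one kind. Discard the marked balls that do not satisfy the inequality for that kind.

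For a set of marks $R$, put $n(u,s)=\#(R\cap[u-s,u+s])$. Call $s$ a *growth radius at* $u$ if
$$n(u,4s)\ge\max\{1,\,2n(u,s/20)\}.$$
Between growth radii whose ratio is at least $80$, the count $n(u,4s)$ doubles. So the growth radii at a fixed $u$ occupy at most $C\log(2M)$ scales.

Repeatedly select a remaining marked ball $B(x,r)$ of greatest radius. Remove every remaining $B(x',r')$ for which $x'\in B(x,r)$ and either $r'>r/8$, or $r'$ is a growth radius at $|x'-x|$ for the marks of the selected ball. This removes the selected ball itself. The weight removed is at most $Cq\log(2M)\mu(B(x,r))$.

It remains to show that a fixed $Q=B(z,\rho)$ touches, in the given way, at most $C\log(2M)$ selected balls. Indeed, the masses of the selected balls then sum to at most $C\log(2M)\|\pi\|/\kappa$.

Selected balls of scale $j$ have centers at least $2^j$ apart, so $Q$ touches at most $C$ of each scale. This settles the first kind. For another kind, let $B(x,r)$ be the first selected ball touched by $Q$, and let $t$ be the relevant mark. Let $B(x',r')$ be another one, with $r'\le r/8$. Then
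$$0.45r'\le|x'-z|\le1.05r'\le|x-z|,\qquad\rho\le r'/20.$$
By (3) and the triangle inequality, $u=|x'-x|$ satisfies $r'/8\le t-u\le2r'$. In particular $x'\in B(x,r)$.

The intervals of half-length $r'/20$ about $u$ and $t$ are disjoint, and both lie within $4r'$ of either point. So $r'$ is a growth radius at whichever point has the smaller count in its interval. It is not one at $u$, since $B(x',r')$ was not removed. Hence it is one at $t$, which leaves only $C\log(2M)$ possible scales. □

The other two lemmas concern the maximum norm.

**Lemma 3.2.** *For each $\beta\in(0,1]$ there are $L$ and $c>0$, depending on $\beta$ and $d$, with the following property. Suppose that $\tau(Z)\ge\beta\|\tau\|>0$, and that each $x\in Z$ is the center of cubes $Q_1(x)\subset\dots\subset Q_L(x)$ with $\tau(Q_{i+1}(x))\ge2\tau(Q_i(x))$. Then one of these cubes, $G$, satisfies*
$$\tau\{x\in Z:Q_1(x)\subset G\}\ge c\,\tau(G).$$

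**Proof.** Let $r_i(x)$ be the radius of $Q_i(x)$. Call a signed coordinate $\phi$ *frozen* if $\phi(x'-x)\le r_1(x)$ for all $x,x'\in Z$. We induct on an upper bound for the number of signed coordinates that are not frozen. If all are frozen, then $Z\subset Q_1(x)$ for $x\in Z$. This gives $\beta\le2^{1-L}$, which is impossible for large $L$.

For the inductive step take $L=2l$, with $l$ large, and put
$$\Psi=\sum_{x\in Z}\sum_{i>l}\frac{\tau(x)}{\tau(Q_i(x))}\,1_{Q_i(x)} .$$
Since $\int\Psi\,d\tau=l\tau(Z)$, we have $\int\Psi^2d\tau\ge\beta l^2\tau(Z)$.

At each $y$, group the terms of $\Psi(y)$ by the orthant of $x-y$. By (5), of two cubes in one group, one contains the center of the other. By Cauchy–Schwarz, the ordered pairs in which the first cube contains the second center contribute at least $2^{-d-1}\Psi(y)^2$ to $\Psi(y)^2$. Integrating and averaging, we find $Q=Q_i(x)$ with $i>l$ and
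$$\sum_{x'\in Z\cap Q}\tau(x')\,\frac1l\sum_{i'>l}\frac{\tau(Q\cap Q_{i'}(x'))}{\tau(Q_{i'}(x'))}\ge4\delta\tau(Q),\qquad\delta=2^{-d-3}\beta .$$

Call $i'$ *dense* for $x'$ if the displayed ratio is at least $\delta$. The points of $Z\cap Q$ with at least $\delta l$ dense indices have mass at least $2\delta\tau(Q)$. Remove those in $Q_1(x)$, whose mass is at most $2^{-l}\tau(Q)$. For large $l$, mass at least $\delta\tau(Q)$ remains. If half of it satisfies $Q_1(x')\subset Q$, take $G=Q$.

Otherwise there are a signed coordinate $\phi$ and a set $Z'$ of remaining points, with $\tau(Z')\ge\delta\tau(Q)/(4d)$, on which
$$\phi(x'-x)=|x'-x|>r_1(x),\qquad|x'-x|+r_1(x')>r_i(x).$$
The first relation shows that $\phi$ is not frozen on $Z$. It is frozen on $Z'$, because for $x',x''\in Z'$,
$$\phi(x''-x')\le r_i(x)-|x'-x|<r_1(x').$$

For each $x'\in Z'$ keep every $g$th dense index, where $2^g\delta\ge2$. The masses of these cubes double with respect to $\tau|_Q$, and frozen coordinates stay frozen. For large $l$, the inductive hypothesis applies to $\tau|_Q$ and $Z'$. The cube $G$ that it provides has $\tau(G\cap Q)\ge\delta\tau(G)$, which finishes the step. □

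The next lemma limits how long cubes can keep gaining mass through a face after they have reached a hyperplane parallel to it.

**Lemma 3.3.** *Let $h=\phi-\mathrm{const}$, where $\phi$ is a signed coordinate. Put $\Gamma(x)=x+\Gamma_\phi$ if $h(x)\le0$, and $\Gamma(x)=x+\widetilde\Gamma_\phi$ otherwise. Let $T\ge2$, and let $B,Z$ be sets with $\mu(Z)\ge\mu(B)/T>0$. Suppose each $x\in Z$ is the center of cubes $Q_1\subset\dots\subset Q_m$, where $Q_1$ has radius $\rho(x)\ge|h(x)|$ and $Q_m$ has radius at most $2\rho(x)$. Suppose that, whenever the indices are defined,*
$$\mu(Q_{i+1})\ge2\mu(Q_i),\qquad\mu(Q_i\cap B)\ge\frac{\mu(Q_i)}T,\qquad\mu(Q_{i+2}\cap\Gamma(x))\ge\frac{\mu(Q_i)}T .$$
*Then $m\le C\log T$.*

**Proof.** Let $\tau=\mu|_Z$. By (4), for half of the mass of $Z$, all cubes $Q$ centered at the point satisfy $\mu(Q\cap B)\le CT\tau(Q)$. At these points,
$$\mu(Q_i)/(CT^2)\le\tau(Q_i)\le\mu(Q_i).$$
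Thus $\tau(Q_{i+g})\ge2\tau(Q_i)$ for some integer $g\le C\log T$.

Take $L$ from Lemma 3.2 for $\beta=1/2$, and put $m'=m-(L-1)g$. We may assume $2^{m'-3}\ge2T$. Apply that lemma to $Q_{m'},Q_{m'+g},\dots,Q_m$. It gives a cube $G$ and a set $Z'\subset Z$ such that
$$Q_{m'}(x)\subset G\quad(x\in Z'),\qquad 0<\mu(G)\le CT^2\mu(Z').$$

Choose a Besicovitch subfamily of $\{Q_1(x):x\in Z'\}$. For each of its centers put
$$Y(x)=\Gamma(x)\cap Q_{m'}(x)\setminus Q_1(x).$$
Then $Y(x)\subset G$ and $\mu(Y(x))\ge(2^{m'-3}/T-1)\mu(Q_1(x))$.

We check that these sets have multiplicity at most $C$. Let $y\in Y(x)$, so that $\rho(x)<|y-x|\le2\rho(x)$.

First consider the centers with $h(x)\le0$ and $|y-x|\ge2h(y)$. For them, $|y-x|-h(y)=|h(x)|$. Suppose two such centers $x,x'$ have directions from $y$ in one cell, with $|y-x'|\le|y-x|$. Then (3) gives
$$|x-x'|\le|y-x|-h(y)\le\rho(x),$$
which the choice of subfamily forbids. So there are at most $C$ of them.

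For every other center, the definition of $\Gamma(x)$ gives $h(y)/2\le|y-x|\le4h(y)$. Hence $\rho(x)\ge h(y)/4$. These centers are $h(y)/4$-separated and lie in $B(y,4h(y))$, so again there are at most $C$.

Summing over the subfamily gives
$$(2^{m'-3}/T-1)\mu(Z')\le C\mu(G)\le CT^2\mu(Z').$$
Therefore $m'\le C\log T$. □

We can now state the main result.

**Theorem 3.4.** *Let $\mu$ be a Radon measure on $\mathbb R^d$, let $f\in L^1(\mu)$ be real valued, and let $a<b$.*

*(a) For every norm,*
$$(b-a)\int N^{\rm dy}\,d\mu\le C_d\|f\|_1. \tag{6}$$

*(b) If the norm is polyhedral or $\mu$ is doubling, then for every integer $k\ge2$,*
$$(b-a)\int\min(N,k)\,d\mu\le C(\log k)^5\|f\|_1. \tag{7}$$
*In particular,*
$$\mu\{N\ge k\}\le C\,\frac{(\log k)^5}{k}\,\frac{\|f\|_1}{b-a}.$$
*Here $C$ depends only on the number of facets of the unit ball in the polyhedral case, and only on $d$ and the doubling constant in the other.*

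We deduce the theorem from a finite statement.

**Proposition 3.5.** *Let $\mu$ be finitely supported, let $\nu$ be a signed measure on its support, and let $K\ge2$ be an integer. Suppose each point $x$ of the support is the center of balls $B_1\subset\dots\subset B_{2J(x)}$, where $0\le J(x)\le K$. Suppose the numbers $\nu(B_i)$ alternate in sign and $|\nu(B_i)|\ge\mu(B_i)$. Then $\int J\,d\mu\le\Lambda\|\nu^+\|$ in each of the following cases.*

1. *The given balls with a common center have distinct scales, and $\Lambda=C$.*
2. *The norm is the maximum norm, $|\nu|\le2K\mu$, and $\Lambda=C(\log K)^5$.*
3. *The given balls with a common center and scale have masses within a factor $D$, and $\Lambda=C_D(\log K)^5$.*

**Proof.** We first group the balls. The *level* of a ball $B$ is $\lfloor\log_2\mu(B)\rfloor$. At each center form the pairs $(B_1,B_2),(B_3,B_4),\dots$. All pairs whose two balls have one given scale and level form a *bundle*. Every other pair is a bundle by itself. The *size* of a bundle is its number of pairs.

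Renumber the balls of a bundle of size $e$ as $B_1,\dots,B_{2e}$. Its two *pieces* are
$$B_1\cup\bigcup_{i=2}^e(B_{2i-1}\setminus B_{2i-2}),\qquad B_2\cup\bigcup_{i=2}^e(B_{2i}\setminus B_{2i-1}).$$
Their *hulls* are $B_{2e-1}$ and $B_{2e}$. Mark each hull with the radii that occur in its piece. The two pieces have opposite signs $\epsilon(S)=\operatorname{sgn}\nu(S)$, and a piece $S$ with hull $\widehat S$ satisfies
$$\epsilon(S)\nu(S)\ge e\,\mu(\widehat S)/2. \tag{8}$$
At a given center, at most four hulls have the same scale and level. Give each bundle and each piece centered at $x$ the weight $\mu(x)$.

In cases 1 and 3 put $\theta=0$. In case 2 put
$$\theta=4^{-d-2}K^{-2},\qquad\eta=\theta/K.$$
In case 2, call one of the $4d$ cones $\Gamma$ *active* for a bundle centered at $x$ if at least one of its hulls $Q$ satisfies $\mu(Q\cap(x+\Gamma))\ge\eta\mu(Q)$.

We make three successive pigeonhole choices. In case 2, keep only the bundles with one fixed set of active cones. Next keep those whose size lies in one dyadic range $[n,2n)$. Finally, count the surviving bundles that share a center and the scale of their outer ball, and keep those for which this count lies in one dyadic range $[s,2s)$. The choices can be made so that the total weight $W$ of the remaining bundles satisfies
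$$\int J\,d\mu\le C(\log K)^2\,nW. \tag{9}$$
In case 1 nothing is discarded: $n=s=1$ and $\int J\,d\mu=W$. In case 3 we have $s\le C_D$.

At most $4s$ remaining hulls have a given center and scale. For each center $x$ and each scale $j$ of a remaining hull there, let $\pi$ give mass $\mu(x)$ to the ball $B(x,2^{j+1})$. At a given center, the hulls occupy at most twice as many scales as the outer balls of the bundles. Hence $\|\pi\|\le2W/s$.

Apply Lemma 3.1 with $q=4s$, $M=4n$ and $\kappa=C\log^2(8n)$, where $C$ is large. After discarding bundles of total weight at most $W/2$, every remaining marked hull $B$ satisfies
$$\pi\{Q:Q\text{ touches }B\}\le\kappa\mu(B). \tag{10}$$

Order the remaining pieces by decreasing radius of their hulls. A piece $S$ *cuts* a ball $Q$ if $Q$ meets both $S$ and its complement. It *obstructs* a later piece with hull $Q$ if it cuts $Q$ and $\mu(Q\cap\widehat S)\ge\theta\mu(Q)$.

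**Claim 3.6.** *The pieces obstructed by $S$ have total weight at most $w\mu(\widehat S)$, where $w$ equals $C$, $C(\log K)^3$ and $C_D(\log K)^2$ in the three cases.*

**Proof.** Write $\widehat S=B=B(x,r)$. If $S$ cuts $B(x',r')$, then
$$\big||x'-x|-t\big|\le r' \tag{11}$$
for some mark $t$ of $B$. So for a later hull of scale $j$ that is cut by $S$, the ball $B(x',2^{j+1})$ touches $B$. By (10) we may take $w=4s\kappa$. This settles cases 1 and 3.

In case 2 let $m=\lceil C_1\log K\rceil$, with $C_1$ large. Let $Z$ be the set of centers at which $S$ obstructs at least $8m$ pieces of one scale. The obstructed weight is at most $8m\kappa\mu(B)+2K\mu(Z)$. It therefore suffices to show that
$$\mu(Z)\le C\mu(B)/K. \tag{12}$$

For $x'\in Z$, fix such a scale $j$ and keep every eighth obstructed hull of that scale. This gives cubes $Q_1\subset\dots\subset Q_m$ whose masses at least double. Choose a mark $t$ satisfying (11) for $Q_1$, and a signed coordinate $\phi$ with $\phi(x'-x)=|x'-x|$. Assign to $x'$ the cone $\Gamma_\phi$ if $|x'-x|\le t$, and $\widetilde\Gamma_\phi$ otherwise. Every point of $Z$ belongs to one of four classes.

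*The scale satisfies $2^j>r/8$.* These points lie in $B(x,2r)$, which we cover by $C$ sets of diameter at most $r/8$. A covering set that contains such a point lies in its $Q_1$. Its mass is thus at most $2^{1-m}\mu(Q_m)\le2^{1-m}\mu(B)/\theta\le\mu(B)/K$.

*The assigned cone is $\Gamma_\phi$ and is inactive.* Then $x'\in B\cap(x+\Gamma_\phi)$, and this set has mass at most $\eta\mu(B)$.

*The assigned cone is $\widetilde\Gamma_\phi$ and is inactive, and $2^j\le r/8$.* Each $y\in Q_1\cap B$ satisfies $\phi(y-x)\ge t-r/4\ge|y-x|/4$. So $B\cap(x+\widetilde\Gamma_\phi)$ has relative mass at least $\theta$ in $Q_1$. By (4), these points have mass at most $C\eta\mu(B)/\theta=C\mu(B)/K$.

*The assigned cone is active.* Fix $t$ and $\phi$, and put $h(y)=\phi(y-x)-t$ and $T=1/\eta$. Both hulls of the bundle of $Q_{i+1}$ lie between $Q_i$ and $Q_{i+2}$. Hence $\mu(Q_{i+2}\cap\Gamma(x'))\ge\eta\mu(Q_i)$, in the notation of Lemma 3.3. The other conditions on the cubes hold by (11) and the definition of obstruction. Since $C_1$ is large, that lemma forces these points to have mass less than $\eta\mu(B)$. There are at most $4dK$ choices of $(t,\phi)$.

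Adding the four bounds proves (12). □

We now go through the pieces in order and select some of them. For a piece $S$, let
$$v(S)=\sum\{\epsilon(U):U\text{ was selected before }S\text{ and }\widehat S\subset U\}.$$
Select $S$ when all of the following hold:

- no selected piece obstructs $S$;
- its center lies in fewer than $K$ hulls of previously selected pieces;
- either $\epsilon(S)=1$ and $v(S)\le0$, or $\epsilon(S)=-1$ and $v(S)\ge1$.

Let $\Sigma$ be the sum of $\mu(\widehat S)$ over the selected pieces.

**Claim 3.7.** $W\le2(2+w)\Sigma$.

**Proof.** Let $p(x)$ count the selected hulls containing $x$. Let $o(x)$ count the pieces centered at $x$ that are obstructed by a selected piece. We show that $x$ is the center of at most $2p(x)+o(x)$ remaining bundles. This is clear if $p(x)\ge K$.

Otherwise take a bundle at $x$ neither of whose pieces is counted in $o(x)$. If one of its pieces is selected, charge the bundle to that piece. If not, both fail the third condition. Their signs are opposite, so their values of $v$ differ. Some selected piece $U$ is therefore counted in $v$ for the inner piece but not for the outer one. Charge the bundle to $U$, noting that $x\in U$.

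Once $U$ is counted for a piece at $x$, it is counted for all later pieces at $x$. So each selected piece is charged at most once in each way. Now sum against $\mu(x)$ and use Claim 3.6. □

**Claim 3.8.** $n\Sigma\le4\|\nu^+\|$.

**Proof.** Let $\Phi=\sum\epsilon(S)1_S$, summed over the selected pieces. By (8), $\int\Phi\,d\nu\ge n\Sigma/2$.

For selected $S$, let $E(S)$ be the part of $\widehat S$ covered by the hulls of earlier selected pieces that cut $\widehat S$. On $\widehat S\setminus E(S)$, the sum of the earlier terms of $\Phi$ equals $v(S)$. By the third condition, adding $\epsilon(S)1_S$ does not increase the distance from $[0,1]$ there. Hence
$$\operatorname{dist}(\Phi,[0,1])\le\sum_S1_{E(S)},\qquad\int\Phi\,d\nu\le\|\nu^+\|+\sum_S|\nu|(E(S)).$$
In cases 1 and 3 every $E(S)$ is empty, because $\theta=0$.

In case 2, consider the selected hulls that contain a point $y$ and have centers in one orthant at $y$. By (5), the center of the last of them lies in all the others. The second condition then shows that $y$ lies in at most $2^dK$ selected hulls.

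A cube that meets $\widehat S$ and is at least as large contains a vertex of $\widehat S$. So at most $4^dK$ earlier selected hulls meet $\widehat S$. Since $S$ is not obstructed by any selected piece,
$$|\nu|(E(S))\le2K\cdot4^dK\,\theta\mu(\widehat S)=\mu(\widehat S)/8 .$$
The claim follows. □

Claims 3.7 and 3.8 give $nW\le8(2+w)\|\nu^+\|$. Together with (9), or with $\int J\,d\mu=W$ in case 1, this proves the proposition. □

**Proof of Theorem 3.4.** Put $\lambda=(b-a)/2$ and $\xi=(a+b)/2$. Replacing $f$ by $-f$ and $[a,b]$ by $[-b,-a]$ if necessary, we may assume $\xi\ge0$.

Suppose first that $\mu$ is finitely supported, and let $\nu=\lambda^{-1}(f-\xi)\mu$. Then $\|\nu^+\|\le\|f\|_1/\lambda$. Balls that witness crossings satisfy the sign and size conditions of Proposition 3.5. Case 1 gives (6), and also the same bound along the radii $t2^j$ for any fixed $t>0$. Case 3 gives (7) for any collection of centers and radii that satisfies its mass condition.

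A polyhedral space embeds isometrically in a space with the maximum norm, with one coordinate for each pair of opposite facets. So for polyhedral norms it suffices to treat cubes. Discard the centers at which $A_r|f|>k\lambda$ for some $r$. By (4) they contribute at most $C\|f\|_1/\lambda$ to $\int\min(N,k)\,d\mu$. If $\xi>k\lambda$, no center with a crossing remains. Otherwise put
$$\sigma=\Big(1+\frac{|f|}{k\lambda}\Big)\mu .$$
Then $|2\nu|\le2k\sigma$, and $\sigma(B)\le2\mu(B)$ for every ball about a remaining center. Case 2, applied to $\sigma$ and $2\nu$ with $K=k$, gives (7).

Now let $\mu$ be any Radon measure. All but countably many $r$ satisfy $(\mu\times\mu)\{|x-y|=r\}=0$. Fix a finite set $R$ of such radii and a bounded set $E$ of centers. Let $U$ be a ball containing the $(\max R+2)$-neighborhood of $E$.

Choose Borel maps $p_l$ on $U$ with finite range and $|p_l(x)-x|\le1/l$. Let $\mu_l$ and $g_l\mu_l$ be the images of $\mu|_U$ and $f\mu|_U$. Then $\|g_l\|_{L^1(\mu_l)}\le\|f\|_1$. For almost every $x\in E$ and every $r\in R$,
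$$\mu_l(B(p_l(x),r))\to\mu(B(x,r)),\qquad\int_{B(p_l(x),r)}g_l\,d\mu_l\to\int_{B(x,r)}f\,d\mu .$$
Crossings are defined by strict inequalities, so those along $R$ persist at $p_l(x)$ for large $l$. If $\mu$ is doubling with constant $D$, the mass condition of case 3 also holds there along $R$ for large $l$, with constant $2D$.

Fatou's lemma now gives the bounds for $E$ and $R$. To obtain (7), let $E$ increase to $\mathbb R^d$ and $R$ to a dense set of radii. To obtain (6), let $R$ increase to $\{t2^j:j\in\mathbb Z\}$ for an admissible $t$. Then let $t\downarrow1$ and use right continuity and Fatou's lemma again. □

Lemma 2.5 turns the theorem into a statement about Mycielski's interpolants.

**Corollary 3.9.** *Let $\mu$ be a Radon probability measure, and suppose that the norm is polyhedral or $\mu$ is doubling. Then (7) holds with $N(x)$ replaced by the crossing number of $(\mathbb Ef_n(x))_{n\ge2}$.*

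Next, let $(T^u)_{u\in\mathbb Z^d}$ be a nonsingular action on a $\sigma$-finite measure space $(Y,m)$. Put $\omega_u=d(m\circ T^u)/dm$ and
$$R_rf(y)=\frac{\sum_{|u|\le r}f(T^uy)\,\omega_u(y)}{\sum_{|u|\le r}\omega_u(y)} .$$

**Corollary 3.10.** *For $f\in L^1(m)$, the averages $R_rf$ satisfy the analogue of (6) for every norm. They satisfy the analogue of (7) if the norm is polyhedral or the action preserves $m$.*

**Proof.** We use Calderón's transference. Fix $r_0,H>0$. For $y\in Y$ put
$$\mu_y=\sum_u\omega_u(y)\delta_u,\qquad f_y(u)=f(T^uy)1_{\{|u|\le H+r_0\}}.$$
If the action preserves $m$, then $\mu_y$ is counting measure on $\mathbb Z^d$, which is doubling. By the cocycle identity, $A_rf_y(v)=R_rf(T^vy)$ for $|v|\le H$ and $r\le r_0$.

Apply Theorem 3.4 to $\mu_y$ and $f_y$, and integrate in $y$, using $\int(g\circ T^v)\omega_v\,dm=\int g\,dm$. We obtain the desired bound for radii up to $r_0$, multiplied by $\#\{u:|u|\le H+r_0\}/\#\{u:|u|\le H\}$. Let $H\to\infty$ and then $r_0\to\infty$. □

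**Example.** Let $\mu$ be one of the self-similar measures of [1], of dimension $s$, with the Euclidean norm. Then $\mu(B(x,r))$ is comparable to $r^s$ for $x$ in the support and $r\le1$ [6], so $\mu$ is doubling. Given a measurable set $F$, let $p_n(x)$ be the probability that the nearest of $n\ge2$ sample points to $x$ belongs to $F$. The points at which $p_n$ crosses $[a,b]$ at least $k\ge2$ times have measure at most
$$C_\mu\,\frac{(\log k)^5}{k}\,\frac{\mu(F)}{b-a}.$$

### 3.1 Conclusion

Along dyadic radii, an inequality of Bishop's form holds for every Radon measure and every norm. Over all radii it holds up to logarithms for polyhedral norms and for doubling measures. Example 2.4 shows that these two hypotheses cannot both be dropped. By Example 2.3, the best power of $\log k$ in (7) for polyhedral norms lies between $1$ and $5$. I have not determined that power, nor whether a logarithm is needed for Lebesgue measure.

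## References

[1] Bass, J. J., *Mycielski-regular measures*, Real Anal. Exchange 37 (2011/2012), 363–374.

[2] Bishop, E., *A constructive ergodic theorem*, J. Math. Mech. 17 (1968), 631–639.

[3] Fremlin, D. H., *Problem GO*, note, University of Essex, version of 30 October 2010.

[4] Györfi, L., Pestov, V. G., Walk, H., and Weiss, R., *On k-nearest-neighbor regression in metric spaces*, arXiv:2610.41896.

[5] Hochman, M., *A ratio ergodic theorem for multiparameter non-singular actions*, J. Eur. Math. Soc. 12 (2010), 365–383.

[6] Hutchinson, J. E., *Fractals and self similarity*, Indiana Univ. Math. J. 30 (1981), 713–747.

[7] Jones, R. L., Rosenblatt, J. M., and Wierdl, M., *Oscillation in ergodic theory: higher dimensional results*, Israel J. Math. 135 (2003), 1–27.

[8] Kalikow, S., and Weiss, B., *Fluctuations of ergodic averages*, Illinois J. Math. 43 (1999), 480–488.

[9] Karlin, S., *Total Positivity, Vol. I*, Stanford University Press, 1968.

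[10] Mycielski, J., *Learning theorems*, Real Anal. Exchange; as quoted in [1].

[11] Zorin-Kranich, P., *Variational truncations of singular integrals on spaces of homogeneous type*, arXiv:2009.04541.
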